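\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\starO}{\mathcal{O}^{*}}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\rdeg}{rdeg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The complexity of the Hermite normal form\\ of a polynomial matrix with given row degrees}
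\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm of Labahn, Neiger and Zhou finds the Hermite normal form of a
nonsingular $n\times n$ polynomial matrix, with row degrees adding up to at
most $D\ge n$, in about $n^{\omega-1}D$ field operations. Here $\omega$ is the
exponent of matrix multiplication. We prove that algebraic computation trees
over an infinite field need $\Omega(n^{\omega-1}D)$ operations, even if the
input differs from the identity matrix only in its first row. We then determine
the complexity in this model for every tuple of positive bounds on the row
degrees, up to logarithmic factors and a factor $n^{\varepsilon}$. The answer is
a formula in the exponents of rectangular matrix multiplication, attained over
any field by a new deterministic algorithm. If $\omega>2$, it depends on the
order of the rows: the cost $n^{\omega-1}D$ can be lowered by a power of $n$
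exactly when the degrees are sufficiently concentrated in the last rows.
\end{abstract}

\section{Introduction}

Let $\K$ be a field and let $\mat A\in\K[x]^{n\times n}$ be nonsingular. The
module generated by the columns of $\mat A$ has a unique basis
\[
\mat H=\begin{bmatrix} h_{11}\\ \vdots&\ddots\\ h_{n1}&\cdots&h_{nn}\end{bmatrix}
\]
in which each $h_{ii}$ is monic and has larger degree than the other entries of
its row. This basis is the Hermite normal form of $\mat A$. Our aim is to find
out how many field operations it takes to compute $\mat H$ when the rows of
$\mat A$ have degrees bounded by a given tuple $\vec r=(r_1,\dots,r_n)$. We write
$D=r_1+\dots+r_n$. Since we prove lower bounds, $\omega$ stands for the true
exponent of matrix multiplication over $\K$, and the upper bounds that we quote
hold with $\omega+\varepsilon$ in place of $\omega$, for any $\varepsilon>0$. The
notation $\softO$ hides logarithmic factors.

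For matrices of degree $d$, Hafner and McCurley \cite{HM} obtained the cost
$\softO(n^{\omega+1}d)$. The work of Gupta and Storjohann \cite{GS,Gupta} lowered
it to $\softO(n^\omega d)$ using randomization. Labahn, Neiger and Zhou
\cite{LNZ} removed the randomization and replaced $nd$ by the generic
determinant bound of \cite{GSSV}, which is at most $D$. For $D\ge n$ their cost is
thus $\softO(n^{\omega-1}D)$, that of one matrix product in the \emph{average}
row degree. Neiger and Vu \cite{NV} extended this to shifted Popov forms.
Berthomieu, Neiger and Passe \cite{BNP} recently gave faster algorithms for
submatrices of $\mat H$ when $\mat A$ has small displacement rank.

In the other direction, Giorgi, Jeannerod and Villard \cite{GJV} reduced
polynomial matrix multiplication to the determinant, and Sarkar and Storjohann
\cite{SS} reduced it to Popov normalization. For the Hermite form there is a
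folklore reduction: if $\mat X$ and $\mat Y$ have degree less than $d$, then
$\mat Y\mat X$ is a block of the Hermite form of
\[
\begin{bmatrix}\mat I\\-\mat X&\mat I\\ \mat 0&\mat Y&x^{2d}\mat I\end{bmatrix}.
\]
With Sch\"onhage's work on direct sums \cite{Sch}, this settles the case of equal
degrees. However, it needs a constant fraction of the rows to have degree
$\Omega(D/n)$. It does not cover matrices with a few rows of very large degree,
and these are the reason for seeking bounds in the average degree
\cite[Section~2.3]{LNZ}. One might expect such matrices to be easier. Our first
result shows that a single row can carry the whole difficulty.

\begin{theorem}\label{thm:onerow}
Let $\K$ be infinite and $D\ge n\ge16$. Any computation tree that finds the
Hermite form of all matrices
\begin{equation}\label{eq:onerow}
\begin{bmatrix}a_1&a_2&\cdots&a_n\\&1\\&&\ddots\\&&&1\end{bmatrix},
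\qquad a_1\ne0,\quad \deg(a_i)\le D,
\end{equation}
performs $\Omega(n^{\omega-1}D)$ multiplications and divisions on some of them.
The implied constant is absolute.
\end{theorem}

These matrices are already triangular. Moreover, the hard instances that we
construct all have the same determinant and the same Hermite diagonal, so
knowing these in advance does not help.

The position of the large row matters. To describe the general case, let
$\omega(\alpha,\beta,\gamma)$ be the exponent for multiplying an
$n^\alpha\times n^\beta$ matrix by an $n^\beta\times n^\gamma$ matrix, and define
$\MM(n^\alpha,n^\beta,n^\gamma)=n^{\omega(\alpha,\beta,\gamma)}$. Let
$D_j=r_1+\dots+r_{n-j}$ be the total degree above the last $j$ rows, and set
\begin{equation}\label{eq:psi}
\psi_j=\frac{D_j}{j}\;\MM\!\left(n,\;j,\;\frac{jD}{D_j}\right),
\qquad
\Psi(\vec r)=\max_{1\le j\le n/2}\psi_j .
\end{equation}
Our main result is that $\Psi(\vec r)$ is the complexity of the problem.

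\begin{theorem}\label{thm:main}
Let $n\ge16$ and let $\vec r$ be any tuple of $n$ positive integers. Consider the
computation of the Hermite form of a nonsingular $\mat A\in\K[x]^{n\times n}$
whose $i$-th row has degree at most $r_i$ for all $i$.
\begin{enumerate}
\item[(i)] If $\K$ is infinite, any computation tree for this problem performs
$\Omega(\Psi(\vec r))$ multiplications and divisions on some input.
\item[(ii)] For any field $\K$ and any $\varepsilon>0$, a deterministic algorithm
solves it with $\softO(n^\varepsilon\Psi(\vec r))$ operations in $\K$.
\end{enumerate}
The implied constants do not depend on $n$ or $\vec r$.
\end{theorem}

The lower bounds rest on no conjecture. They are expressed in the exponents of
matrix multiplication, whatever their values may be. One always has
$nD\le\Psi(\vec r)\le n^{\omega-1}D$, so that $\Psi(\vec r)=nD$ if $\omega=2$. If
$\omega>2$, we obtain a criterion for the optimality of the average row degree
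bound. It involves the mean relative distance of a row from the bottom of the
matrix, with rows weighted by their degrees:
\[
\mu(\vec r)=\frac1D\sum_{i=1}^n\Bigl(1-\frac in\Bigr)r_i .
\]

\begin{corollary}\label{cor:criterion}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] If $\K$ is infinite, $\Omega(\mu(\vec r)^\omega n^{\omega-1}D)$
operations are necessary. In particular $\Omega(n^{\omega-1}D)$ are necessary for
every nonincreasing $\vec r$.
\item[(ii)] If $\omega>2$, then for every $\eta>0$ there is $\kappa>0$ such that
$\softO(n^{\omega-1-\kappa}D)$ operations suffice whenever
$\mu(\vec r)\le n^{-\eta}$.
\end{enumerate}
\end{corollary}

For instance, take one row of degree $n^2$ and all others of degree $1$. The
exponent of $n$ in the complexity is $\omega+1$ if the large row comes first,
and $\omega(1,1,2)$ if it comes last. The second is strictly smaller unless
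$\omega=2$. Recent work on matrix multiplication \cite{OAI,ABZ} bounds them by
$3.25$ and $3.125$ respectively. In both cases the determinant costs only
$\softO(n^3)$. Hence, if $\omega>2$, the two problems that receive the same cost
bound in \cite{LNZ} have different complexities on these matrices.

For the lower bounds we define a module by interpolation conditions and compare
its triangular bases for two orders of the coordinates. One basis has the
prescribed row degrees and depends affinely on two polynomial matrices. The
other is the Hermite basis, and it contains their product.

For the upper bound we work from top to bottom by block triangularization, as in
\cite{LNZ}. The difficulty is to apply to the lower rows a unimodular multiplier
that may be too large to write down. We instead divide the lower rows
$x$-adically by the upper ones, using Storjohann's high-order lifting
\cite{Sto}. The effect of the multiplier on $j$ lower rows can then be encoded in
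$2j$ auxiliary equations, whose total degree depends only on the upper rows.

Section~\ref{sec:prelim} fixes the model and collects known tools. The lower
bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:elim} describes
one elimination step, and Section~\ref{sec:algo} gives the full algorithm and
proves Corollary~\ref{cor:criterion}. We close with some open questions.

\section{Preliminaries}\label{sec:prelim}

We recall here what we need about matrix multiplication and about bases of
modules. The tuple of row degrees of a matrix is denoted by $\rdeg$, and the sum
of a tuple $\vec t$ by $|\vec t\,|$; in such sums a zero row counts for $0$. We
write $\mat x^{\vec t}$ for the diagonal matrix with entries $x^{t_i}$, and
$(\mat u;\mat v)$ for $\mat u$ stacked on $\mat v$. A task \emph{costs
$\starO(f)$} if, for every $\varepsilon>0$, some deterministic algorithm performs
it with $\softO(n^\varepsilon f)$ operations in $\K$.

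\subsection{Rectangular matrix multiplication}

The function $\omega(\alpha,\beta,\gamma)$ is symmetric, nondecreasing,
homogeneous and subadditive, hence convex \cite{LR}. Thus $\MM(a,b,c)$ is well
defined for real $a,b,c\ge1$. It is symmetric and nondecreasing, and
\begin{equation}\label{eq:M}
\MM(a,a,a)=a^\omega,\qquad \MM(a,b,1)=ab,\qquad
\MM(\lambda a,b,c)\le\lambda\,\MM(a,b,c)\quad(\lambda\ge1).
\end{equation}
For integers $a,b,c$, it is the limit of the $k$-th root of the tensor rank of the
product of format $a^k\times b^k\times c^k$. The same exponents govern the total
number of operations of the recursive bilinear algorithms. We also use the
theorem of Lotti and Romani \cite{LR} (see also \cite[Theorem~1.2]{ABZ}) that
\begin{equation}\label{eq:LR}
\lim_{k\to\infty}\bigl(\omega(1,1,k)-k\bigr)=1 .
\end{equation}
From \eqref{eq:M} and $D_j\le D$ we get
\begin{equation}\label{eq:psibounds}
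\max\bigl(nD,\;j^{\omega-1}D_j\bigr)\;\le\;\psi_j\;\le\;\frac Dj\,\MM(n,j,j)
\;\le\; nD\,j^{\omega-2}.
\end{equation}

\begin{lemma}\label{lem:mul}
Let $a,b\in\bigO(n)$ and $c,e\ge1$. Let $\mat V\in\K[x]^{b\times a}$ have degree
$\bigO(e)$, and let $\mat U$ have $b$ columns, $\bigO(c)$ rows and
$|\rdeg(\mat U)|\in\bigO(ce)$. Then the product $\mat U\mat V$ costs
$\starO(e\,\MM(n,b,c))$.
\end{lemma}
\begin{proof}
Cut the rows of $\mat U$ into $\bigO(c)$ rows of degree less than $e$. Since a
bilinear algorithm can be run over $\K[x]$ with fast polynomial multiplication
\cite{CK}, it is enough to treat constant matrices, and we may assume $b\le a=n$.
By \eqref{eq:LR}, choose an integer $k$ with $\omega(1,1,k)<k+1+\varepsilon$. If
$c\ge n^k$, working with blocks of $n^k$ rows takes $\bigO(n^{1+\varepsilon}c)$
operations, and $nc\le\MM(n,b,c)$. Otherwise, round $\log_nb$ and $\log_nc$ up to
multiples of $\varepsilon/3$. This leaves finitely many triples of exponents, and
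for each of them we use an algorithm within $\varepsilon/3$ of the optimal
exponent.
\end{proof}

\subsection{Computation trees}

A computation tree over $\K$ is a finite tree of arithmetic operations and
equality tests, with arbitrary constants from $\K$ \cite[Chapter~4]{BCS}. Its
inputs are the coefficients of $\mat A$, its outputs are those of $\mat H$, and it
may depend on $n$ and $\vec r$. In lower bounds, additions and multiplications by
constants are free. The next lemma combines arguments of Strassen \cite{Str} and
Sch\"onhage \cite{Sch}.

\begin{lemma}\label{lem:sum}
Over an infinite field, a computation tree for $e$ independent matrix products of
format $a\times b\times c$ performs at least $e\,\MM(a,b,c)/4$ multiplications and
divisions on some input.
\end{lemma}
\begin{proof}
Some leaf is reached by a Zariski dense set of inputs. The path to that leaf is a
straight-line program whose outputs, as rational functions, are the entries of
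the products. It therefore contains at least $\rho/2$ multiplications and
divisions, where $\rho\ge e$ is the rank of the direct sum of the $e$ products
\cite[Chapter~14]{BCS}.

Let $t=\lceil\rho/e\rceil$. Working with blocks, $e$ products of format
$a^k\times b^k\times c^k$ reduce to $t$ batches of $e$ products of format
$a^{k-1}\times b^{k-1}\times c^{k-1}$. By induction their rank is at most $et^k$.
Hence $\MM(a,b,c)\le t\le2\rho/e$.
\end{proof}

\subsection{Hermite bases, kernel bases and remainders}

Let $\LL(\mat B)$ be the module generated by the columns of $\mat B$. A submodule
$\LL\subseteq\K[x]^m$ of rank $m$ has a unique basis $\mat H$ in Hermite form. Each
$\mat v\in\K[x]^m$ is congruent modulo $\LL$ to a unique vector $\rem(\mat v,\LL)$
whose $i$-th entry has degree less than $\deg(h_{ii})$ for all $i$. We apply
$\rem$ to matrices column by column.

\begin{theorem}[\cite{LNZ,ZL,ZLS}]\label{thm:known}
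Let $\mat G\in\K[x]^{k\times m}$ have rank $k\ge m/2$ and degree at most $e$, where
$e\ge1$ and $m\in\bigO(n)$. At cost $\starO(m^\omega e)$ one can compute
\begin{enumerate}
\item[(i)] the Hermite basis of $\LL(\mat G)$, whose row degrees add up to at most
$ke$;
\item[(ii)] a right kernel basis of $\mat G$ whose column degrees add up to at most
$ke$.
\end{enumerate}
\end{theorem}

For (i), the algorithm of \cite{ZL} gives a column basis with column degree sum
at most $me$, to which \cite[Theorem~1.2]{LNZ} applies. The degree bound holds
because the determinant of a basis divides the maximal minors of $\mat G$. Part
(ii) is \cite[Theorems~3.4 and~4.1]{ZLS} with the shift $(e,\dots,e)$.

We also need the usual fast division with remainder (compare
\cite[Section~3.1]{NV}).

\begin{lemma}\label{lem:div}
Let $k,p\in\bigO(n)$ and $e\ge1$. Let $\mat H\in\K[x]^{k\times k}$ be in Hermite form
with $|\rdeg(\mat H)|\le ke$, and let $\mat W\in\K[x]^{k\times p}$ have degree at most
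$e$. Then $\mat W=\mat H\mat G+\rem(\mat W,\LL(\mat H))$ with $\deg(\mat G)\le e$, and
this decomposition costs $\starO(e\,\MM(n,k,k))$.
\end{lemma}
\begin{proof}
With $\vec\delta=\rdeg(\mat H)$ we have $\mat H=\mat x^{\vec\delta}\mat N$, where
$\mat N$ is a polynomial in $x^{-1}$ with constant term $\mat I$. Let $\mat G$ be
the polynomial part of
$\mat H^{-1}\mat W=\mat N^{-1}\mat x^{-\vec\delta}\mat W$. Then $\deg(\mat G)\le e$,
and row $i$ of
$\mat W-\mat H\mat G=\mat x^{\vec\delta}\mat N(\mat H^{-1}\mat W-\mat G)$ has degree
less than $\delta_i$. To find $\mat G$ we need only the first $e+1$ terms of
$\mat N^{-1}$, given by Newton iteration, and the polynomial part of
$\mat x^{-\vec\delta}\mat W$. All products, including $\mat H\mat G$, are covered by
Lemma~\ref{lem:mul}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $\K$ is infinite. We build matrices with row degrees bounded by
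$\vec r$ whose Hermite forms contain large matrix products.

\subsection{Triangular bases of an interpolation module}

Let $S\subset\K$ be finite, and let $\ell_\alpha$ be a nonzero linear form on $\K^n$
for each $\alpha\in S$. Consider the module
\begin{equation}\label{eq:module}
\LL=\{\mat v\in\K[x]^n:\ \ell_\alpha(\mat v(\alpha))=0\text{ for all }\alpha\in S\}.
\end{equation}
Fix a total order $\prec$ on $\{1,\dots,n\}$. The \emph{pivot} of $\alpha$ is the
last index, for $\prec$, that has a nonzero coefficient in $\ell_\alpha$. Let $g_i$
be the product of the factors $x-\alpha$ over the points with pivot $i$. The
following construction is standard.

\begin{lemma}\label{lem:tri}
For each $l$ there is a unique $\mat v\in\LL$ with $v_i=0$ for $i\prec l$, with
$v_l=g_l$, and with $\deg(v_i)<\deg(g_i)$ for $i\succ l$. These $n$ vectors form a
basis of $\LL$.
\end{lemma}
\begin{proof}
The conditions with pivot $i\preceq l$ hold automatically. For $i\succ l$, the
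conditions with pivot $i$ give the values of $v_i$ at the roots of $g_i$ in terms of
earlier entries. So the entries are determined one after another by interpolation.
If the first nonzero entry of a vector of $\LL$ has index $l$, then this entry
vanishes at the roots of $g_l$. It can thus be cancelled using the $l$-th vector,
and by induction the $n$ vectors generate $\LL$.
\end{proof}

Row $i$ of this basis has degree $\deg(g_i)$. For the natural order, it is the
Hermite basis.

\begin{example}
Let $a,b\in\K$ and take the two conditions $v_1(0)+v_3(0)=av_2(0)$ and
$v_1(1)+v_4(1)=bv_3(1)$. The order $2\prec3\prec4\prec1$ and the natural order give
the bases
\[
\mat A=\begin{bmatrix}x^2-x&a-ax&(b+1)x-1&-x\\&1\\&&1\\&&&1\end{bmatrix},
\qquad
\mat H=\begin{bmatrix}1\\0&1\\-1&a&x\\-1-b&ab&b&x-1\end{bmatrix}.
\]
The first is affine in $(a,b)$, while the second contains $ab$.\hfill$\diamond$
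\end{example}

\subsection{Embedding matrix products}

We now replace $a$ by a polynomial matrix and $b$ by a polynomial row vector, and
we share the role of the first coordinate among several rows.

\begin{proposition}\label{prop:lower}
Let $\vec r\in\N^n$, and let $j$ satisfy $8\le j\le n/2$ and $D_j\ge j$. There is a
family of nonsingular matrices with row degrees at most $\vec r$ such that any
computation tree that finds their Hermite forms performs at least $2^{-13}\psi_j$
multiplications and divisions on one of them.
\end{proposition}
\begin{proof}
Set
\[
p=\Bigl\lfloor\frac{n-j}2\Bigr\rfloor,\qquad q=\Bigl\lfloor\frac j4\Bigr\rfloor,\qquad
e=\Bigl\lfloor\frac{D_j}j\Bigr\rfloor,\qquad c=\Bigl\lfloor\frac D{8e}\Bigr\rfloor .
\]
Each of the four quotients is at least $1$, and so
\begin{equation}\label{eq:params}
p\ge\frac n8,\qquad q\ge\frac j8,\qquad e\ge\frac{D_j}{2j},\qquad c\ge\frac{jD}{16D_j}.
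\end{equation}

\emph{The module.} Let $\PP$ consist of $p$ indices in $\{1,\dots,n-j\}$ with the
smallest $r_i$. Let $\QQ$ consist of $q$ indices in $\{n-j+1,\dots,n-1\}$ with the
smallest $r_i$. Each set takes at most half of its range. Hence the $r_i$ with
$i\notin\PP\cup\QQ$ add up to at least $D/2$, and those among them with $i\le n-j$
add up to at least $D_j/2$.

Choose pairwise disjoint subsets of $\K$: a set $S_k$ of size $e$ for each
$k\in\QQ$, and a set $S_n$ of size $2ce$. Let $S$ be their union. Since $qe\le D_j/4$
and $2ce\le D/4$, there is a map $\pi$ from $S$ to the complement of $\PP\cup\QQ$
such that
\[
|\pi^{-1}(i)|\le r_i\ \text{ for all }i,\qquad\qquad
\pi(\alpha)\le n-j\ \text{ for }\alpha\notin S_n .
\]
Let $\mat X=[X_{kl}]_{k\in\QQ,\,l\in\PP}$ be a matrix of degree less than $e$, and
let $\mat y=[y_k]_{k\in\QQ}$ be a row vector of degree less than $2ce-e$. Define $\LL$
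by \eqref{eq:module} with the forms
\[
\ell_\alpha(\xi)=
\begin{cases}
\xi_{\pi(\alpha)}+\xi_k-\sum_{l\in\PP}X_{kl}(\alpha)\,\xi_l&\text{if }\alpha\in S_k,\ k\in\QQ,\\[2pt]
\xi_{\pi(\alpha)}+\xi_n-\sum_{k\in\QQ}y_k(\alpha)\,\xi_k&\text{if }\alpha\in S_n,\ \pi(\alpha)\ne n,\\[2pt]
\xi_n-\sum_{k\in\QQ}y_k(\alpha)\,\xi_k&\text{if }\alpha\in S_n,\ \pi(\alpha)=n.
\end{cases}
\]

\emph{The input.} Order the indices with $\PP\cup\QQ$ first, then $n$, then all the
others. Let $\mat A$ be the basis of $\LL$ given by Lemma~\ref{lem:tri}. The pivot of
$\alpha$ is $\pi(\alpha)$, so row $i$ of $\mat A$ has degree $|\pi^{-1}(i)|\le r_i$. If
$\pi^{-1}(i)$ is empty, and in particular if $i\in\PP\cup\QQ$, this row is the
corresponding row of the identity matrix.

The other rows are obtained in turn by interpolation at fixed points. In each form
$\ell_\alpha$ the pivot has coefficient $1$, and the coefficients that depend on
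$(\mat X,\mat y)$ multiply only coordinates in $\PP\cup\QQ$, whose rows are fixed.
By induction along the order, all coefficients of $\mat A$ are therefore affine
functions of the coefficients of $\mat X$ and $\mat y$.

\emph{The output.} For the natural order, the points of $S_k$ have pivot $k$, for
all $k\in\QQ\cup\{n\}$. Indeed, for $k\in\QQ$ the other indices that occur in
$\ell_\alpha$ are at most $n-j<k$. Let $\mat v$ be the column of index $l\in\PP$ of the
Hermite form $\mat H$ of $\mat A$. By Lemma~\ref{lem:tri}, $v_l=1$ and $v_i=0$ for
$i\notin\QQ\cup\{l,n\}$. The conditions at $S_k$, for $k\in\QQ$, say that $v_k$ and
$X_{kl}$ agree at $e$ points. Both have degree less than $e$, so $v_k=X_{kl}$. The
conditions at $S_n$ then say that $v_n$ and $\sum_ky_kX_{kl}$ agree at $2ce$ points.
Both have degree less than $2ce$, so
\[
[h_{nl}]_{l\in\PP}=\mat y\mat X .
\]

\emph{The reduction.} Suppose we are given $e$ pairs of constant matrices, of
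dimensions $c\times q$ and $q\times p$. Interpolate them at $e$ fixed points to get
$\mat Y\in\K[x]^{c\times q}$ and $\mat X\in\K[x]^{q\times p}$ of degree less than $e$.
Put
\[
\mat y=\begin{bmatrix}1&x^{2e}&\cdots&x^{2e(c-1)}\end{bmatrix}\mat Y .
\]
The rows of $\mat Y\mat X$ are consecutive slices of $\mat y\mat X$, and evaluating
$\mat Y\mat X$ gives the $e$ products. Apart from the passage from $\mat A$ to
$\mat H$, every step is affine and hence free. By Lemma~\ref{lem:sum}, \eqref{eq:M}
and \eqref{eq:params}, on some input this passage takes at least
\[
\frac e4\,\MM(p,q,c)\;\ge\;\frac{D_j}{8j}\cdot\frac{\MM(n,j,jD/D_j)}{8\cdot8\cdot16}
\;=\;2^{-13}\psi_j
\]
multiplications and divisions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onerow}]
Take $\vec r=(D,0,\dots,0)$ and $j=\lfloor n/2\rfloor$. Then $\pi(\alpha)=1$ for all
$\alpha$, so the matrices just constructed have the form \eqref{eq:onerow}. Here
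$D_j=D$, and $\psi_j\ge j^{\omega-1}D$ by \eqref{eq:psibounds}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since the $r_i$ are positive, $D_j\ge n-j\ge j$ for all $j\le n/2$. So
Proposition~\ref{prop:lower} applies to every $j\ge8$ in \eqref{eq:psi}. For $j<8$,
\eqref{eq:psibounds} gives $\psi_j\le7nD\le7\psi_8$.
\end{proof}

\begin{remark}
The same bounds hold for the worst-case cost of a randomized algorithm that
chooses among finitely many trees and succeeds with positive probability on each
input. Indeed, the proof of Lemma~\ref{lem:sum} needs only one leaf, in one tree,
that gives correct answers on a dense set.\hfill$\diamond$
\end{remark}

\section{Eliminating a block of rows}\label{sec:elim}

From now on $\K$ is arbitrary. To allow recursion we enlarge the problem. A
\emph{pair} $(\mat B,\mat E)$ consists of a nonsingular $\mat B\in\K[x]^{m\times m}$ and
a matrix $\mat E\in\K[x]^{m\times p}$. Its rows are those of $[\mat B\ \ \mat E]$. To
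\emph{solve} it is to compute the Hermite form of $\mat B$ and the remainder
$\rem(\mat E,\LL(\mat B))$.

\subsection{Auxiliary rows and partial linearization}

Extra rows at the top of a matrix act as equations to be satisfied.

\begin{lemma}\label{lem:aux}
Let $\mat B'$ be nonsingular of dimension at least $m$, and let
$\LL=\{\mat v\in\K[x]^m:(\mat 0;\mat v)\in\LL(\mat B')\}$. The Hermite basis of $\LL$ is
the trailing $m\times m$ block of the Hermite form of $\mat B'$. If
$\mat v'\equiv(\mat 0;\mat v)$ modulo $\LL(\mat B')$, then
$\rem(\mat v',\LL(\mat B'))=(\mat 0;\rem(\mat v,\LL))$.
\end{lemma}
\begin{proof}
The Hermite form of $\mat B'$ is lower triangular and nonsingular, so a combination
of its columns has zero top part exactly when it uses only the last $m$ columns.
This gives the first claim. The vector $(\mat 0;\rem(\mat v,\LL))$ is congruent to
$\mat v'$ and satisfies the degree conditions for a remainder.
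\end{proof}

The partial linearization of \cite[Section~6]{GSSV}, applied to Hermite forms in
\cite[Section~6]{LNZ}, takes the following form for pairs.

\begin{lemma}\label{lem:lin}
Let $e\ge1$, and suppose that the rows of a pair, other than the last $j$, have
degrees adding up to $\sigma$. Without arithmetic operations, solving this pair
reduces to solving a pair with at most $\sigma/e$ additional rows, in which all rows
but the last $j$ have degree at most $e$. The last $j$ rows are only padded with
zeros, and $p$ is unchanged.
\end{lemma}
\begin{proof}
Suppose that row $i$ is not among the last $j$ and has degree more than $e$. Write it
as $[\mat b_0\ \ \mat f_0]+x^e[\mat b_1\ \ \mat f_1]$, with the first term of degree less
than $e$. Let $[\mat B_0\ \ \mat E_0]$ be $[\mat B\ \ \mat E]$ with row $i$ replaced by
that first term, let $\mat I_{*,i}$ be the $i$-th unit column, and set
\[
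\mat B'=\begin{bmatrix}1&\mat b_1\\-x^e\,\mat I_{*,i}&\mat B_0\end{bmatrix},\qquad
\mat E'=\begin{bmatrix}\mat f_1\\\mat E_0\end{bmatrix}.
\]
Clearing $\mat b_1$ and $\mat f_1$ with the first column restores $\mat B$ and $\mat E$,
so Lemma~\ref{lem:aux} applies. The old row now has degree $e$, and the new row has
degree $e$ less than the old row had. Repeating this step proves the claim.
\end{proof}

\subsection{Division of long rows}

The next lemma is Storjohann's series solution by high-order lifting \cite{Sto}.
We give a proof because we need rows of different lengths and a cost stated in
terms of rectangular products.

\begin{lemma}\label{lem:lift}
Let $k\in\bigO(n)$, $c\ge k$ and $e\ge1$. Let $\mat C\in\K[x]^{k\times k}$ have degree
at most $e$, with $\mat C(0)$ invertible. Let $\mat F$ have $k$ columns and
$\rdeg(\mat F)<\vec d$, where each $d_i/e$ is in $\{1,2,4,\dots\}$ and
$|\vec d\,|\in\bigO(ce)$. At cost $\starO(e\,\MM(n,k,c))$ one can compute polynomial
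matrices $\mat Q$ and $\mat R$ with
\[
\mat F=\mat Q\mat C+\mat x^{\vec d}\,\mat R,\qquad \rdeg(\mat Q)<\vec d,\qquad \deg(\mat R)<e .
\]
\end{lemma}
\begin{proof}
For $d\ge0$, a row $\mat f$ can be written uniquely as
$\mat f=\mat q\mat C+x^d\rho_d(\mat f)$ with $\deg(\mat q)<d$; here
$\mat q=\mat f\mat C^{-1}\bmod x^d$. By uniqueness, $\rho_d$ is $\K$-linear,
$\rho_{a+b}=\rho_b\circ\rho_a$, and $\rho_d(x^d\mat f)=\mat f$. Moreover
$\deg(\rho_d(\mat f))<e$ if $\deg(\mat f)<d+e$.

Compute $\mat C^{-1}\bmod x^e$ by Newton iteration. Applying $\rho_e$ to $\bigO(c)$ rows
of degree less than $2e$ then takes two products covered by Lemma~\ref{lem:mul}.
For $d\ge e$ let $\mat P_d=\rho_{d-e}(\mat I)$, taken row by row; it has degree less
than $e$. If $\deg(\mat g)<e$, then $\mat g-x^{d-e}\mat g\mat P_d=\mat q\mat C$ with
$\deg(\mat q)<d$, and hence
\[
\rho_d(\mat g)=\rho_e(\mat g\mat P_d).
\]
So, given $\mat P_d$, applying $\rho_d$ to $\bigO(c)$ rows of degree less than $e$ takes
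three such products. In particular we can compute $\mat P_e=\mat I$ and
$\mat P_{2d}=\rho_d(\mat P_d)$ for $d=e,2e,4e,\dots$ in turn.

View row $i$ of $\mat F$ as a piece of length $d_i$, and halve the pieces repeatedly
down to length $e$. The \emph{residue} of a piece $\mat h$ of length $d$ is
$\rho_d(\mat h)$. For a piece $\mat h=\mat h_0+x^d\mat h_1$ of length $2d$,
\[
\rho_{2d}(\mat h)=\rho_d(\rho_d(\mat h_0))+\rho_d(\mat h_1).
\]
This gives all residues by increasing length. Those of the full rows form $\mat R$.

The \emph{carry} of a piece that starts in degree $a$ in a row $\mat f$ is
$\rho_a(\mat f\bmod x^a)$. A full row has carry zero. If $\mat h$ has carry $\mat g$, then
$\mat h_0$ has carry $\mat g$ and $\mat h_1$ has carry $\rho_d(\mat g)+\rho_d(\mat h_0)$.
This gives all carries by decreasing length. For a piece $\mat h$ of length $e$ with
carry $\mat g$, the corresponding piece of $\mat Q$ is
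$(\mat g+\mat h)\mat C^{-1}\bmod x^e$.

Residues and carries have degree less than $e$. There are $\bigO(\log(2c))$ lengths,
and the $\bigO(c)$ pieces of each length are processed together. The cost bound
follows.
\end{proof}

\subsection{The elimination step}

Algorithm~\ref{alg:elim} computes the top $k$ rows of the solution of a pair with
$k+j$ rows. It expresses the other $j$ rows through a pair with only $3j$ rows. In
Step~3, the columns of $\mat T$ generate $\K[x]^k$ because
$\LL(\mat B_u)=\LL(\mat H_u)$. Hence $\mat T(0)$ has rank $k$ and the permutation exists.
For the same reason, the Hermite form in Step~6 has leading block $\mat I$.

\begin{algorithm}
\caption{$\mathrm{Eliminate}(\mat B,\mat E,j,e)$}\label{alg:elim}
\textbf{Input:} a pair $\mat B=(\mat B_u;\mat F)$, $\mat E=(\mat E_u;\mat E_d)$ with
$m=k+j$ rows, $1\le j\le k$. The top $k$ rows have degree at most $e$, where $e\ge1$,
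and the last $j$ rows have degrees $t_1,\dots,t_j$.

\textbf{Output:} matrices $\mat H_u$, $\overline{\mat E}_u$ and a pair
$(\mat B',\mat E')$ as in Lemma~\ref{lem:elim}.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item $\mat H_u:=$ the Hermite basis of $\LL(\mat B_u)$.
\item Divide with remainder: $\mat B_u=\mat H_u\mat T$ and
$\mat E_u=\mat H_u\mat G+\overline{\mat E}_u$.
\item Permute the columns of $\mat T$ and $\mat F$ alike, so that
$\mat T=[\mat C\ \ \mat T_2]$ with $\mat C(0)\in\K^{k\times k}$ invertible. Split
$\mat F=[\mat F_1\ \ \mat F_2]$ accordingly.
\item Let $d_i$ be the least of $e,2e,4e,\dots$ that exceeds $t_i$. Write
$\mat F_1=\mat Q\mat C+\mat x^{\vec d}\,\mat R$ by Lemma~\ref{lem:lift}.
\item $[\mat Y\ \ {-\mat Z}]:=$ a left kernel basis of $(\mat C;\mat R)$, with
$\mat Z\in\K[x]^{j\times j}$, by Theorem~\ref{thm:known}(ii).
\item $\begin{bmatrix}\mat I&\mat 0\\\mat L&\mat H_2\end{bmatrix}:=$ the Hermite form of
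$\begin{bmatrix}\mat C&\mat T_2\\\mat 0&\mat I\end{bmatrix}$.
\item Return $\mat H_u$, $\overline{\mat E}_u$ and
\[
\mat B'=\begin{bmatrix}\mat Z&\mat Y\mat T_2&\mat 0\\\mat 0&\mat I&-\mat H_2\\
\mat x^{\vec d}&\mat F_2-\mat Q\mat T_2&\mat 0\end{bmatrix},\qquad
\mat E'=\begin{bmatrix}\mat Y\mat G&-\mat Y\\\mat L\mat G&-\mat L\\
\mat E_d-\mat Q\mat G&\mat Q\end{bmatrix}.
\]
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:elim}
The matrix $\mat B'$ is nonsingular. Let $\mat H_d$ be the trailing $j\times j$ block of
its Hermite form. Let $[\,\overline{\mat E}_d\ \ \mat H_{du}]$ be the last $j$ rows of
$\rem(\mat E',\LL(\mat B'))$, where $\mat H_{du}$ has $k$ columns. Then the solution of
$(\mat B,\mat E)$ is
\begin{equation}\label{eq:assemble}
\begin{bmatrix}\mat H_u&\mat 0\\\mat H_{du}&\mat H_d\end{bmatrix},\qquad
\begin{bmatrix}\overline{\mat E}_u\\\overline{\mat E}_d\end{bmatrix}.
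\end{equation}
\end{lemma}
\begin{proof}
Permuting columns does not change $\LL(\mat B)$, so we may assume that the permutation
in Step~3 is trivial. We have $\mat Y\mat C=\mat Z\mat R$. Since $\mat C$ is nonsingular
and $[\mat Y\ \ {-\mat Z}]$ has rank $j$, the matrix $\mat Z$ is nonsingular.

Fix $\mat y\in\K[x]^k$. For $\mat w,\mat z_2,\mat u\in\K[x]^j$, the top $2j$ entries of
$\mat B'(\mat w;\mat z_2;\mat u)$ equal $(\mat Y\mat y;\mat L\mat y)$ if and only if
\begin{equation}\label{eq:system}
\mat Z\mat w=\mat Y(\mat y-\mat T_2\mat z_2)\qquad\text{and}\qquad
\mat z_2=\mat L\mat y+\mat H_2\mat u .
\end{equation}
By Step~6, the second equation has a solution $\mat u$, necessarily unique, exactly
when $\mat y=\mat C\mat z_1+\mat T_2\mat z_2$ for some $\mat z_1\in\K[x]^k$. The first
equation then reads $\mat Z\mat w=\mat Y\mat C\mat z_1=\mat Z\mat R\mat z_1$, that is,
$\mat w=\mat R\mat z_1$. So the solutions of \eqref{eq:system} correspond bijectively to
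the polynomial solutions $\mat z=(\mat z_1;\mat z_2)$ of $\mat T\mat z=\mat y$. For such a
solution, the last $j$ entries of $\mat B'(\mat w;\mat z_2;\mat u)$ are
\begin{equation}\label{eq:bottom}
\mat x^{\vec d}\,\mat R\mat z_1+(\mat F_2-\mat Q\mat T_2)\mat z_2=\mat F\mat z-\mat Q\mat y .
\end{equation}

Take first $\mat y=\mat 0$. A kernel vector of $\mat B'$ corresponds to some $\mat z$ with
$\mat T\mat z=\mat 0$ and $\mat F\mat z=\mat 0$, so that $\mat z=\mat 0$. Hence $\mat B'$ is
nonsingular. Also, $(\mat 0;\mat v)\in\LL(\mat B')$ exactly when $\mat v$ lies in
\[
\LL_d=\{\mat F\mat z:\mat T\mat z=\mat 0\}=\{\mat v\in\K[x]^j:(\mat 0;\mat v)\in\LL(\mat B)\}.
\]
By Lemma~\ref{lem:aux}, $\mat H_d$ is the Hermite basis of $\LL_d$.

Now let $\mat y$ be arbitrary and choose $\mat z$ with $\mat T\mat z=\mat y$. By
\eqref{eq:bottom}, for all $\mat f\in\K[x]^j$,
\[
(\mat Y\mat y;\ \mat L\mat y;\ \mat f-\mat Q\mat y)\equiv(\mat 0;\ \mat 0;\ \mat f-\mat F\mat z)
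\pmod{\LL(\mat B')}.
\]
The columns of $\mat E'$ have the form on the left, with $\mat y$ and $\mat f$ running
through the columns of $[\mat G\ \ {-\mat I}]$ and $[\mat E_d\ \ \mat 0]$. Let $\mat V$ be a
polynomial right inverse of $\mat T$. Lemma~\ref{lem:aux} gives
\[
\overline{\mat E}_d=\rem(\mat E_d-\mat F\mat V\mat G,\LL_d),\qquad
\mat H_{du}=\rem(\mat F\mat V,\LL_d).
\]
The module $\LL(\mat B)$ is generated by $(\mat 0;\LL_d)$ and the columns of
$\mat B\mat V=(\mat H_u;\mat F\mat V)$. So the first matrix in \eqref{eq:assemble} is a
basis of it, and this matrix is in Hermite form. The second matrix is congruent to
$\mat E-\mat B\mat V\mat G$ and satisfies the degree conditions for a remainder.
\end{proof}

The matrix $\mat V$, which can have large degree, appears only in the proof.

\begin{example}
Let $\mat B=\left[\begin{smallmatrix}1+x&x\\x&1\end{smallmatrix}\right]$, let $\mat E$ have
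no columns, and take $j=e=1$. Then $\mat H_u=1$ and $\mat C=1+x$. From
$x=x(1+x)-x^2$ we get $\mat Q=x$ and $\mat R=-1$. We may take $\mat Y=\mat L=-1$ and
$\mat Z=\mat H_2=1+x$, so that
\[
\mat B'=\begin{bmatrix}1+x&-x&0\\0&1&-1-x\\x^2&1-x^2&0\end{bmatrix},\qquad
\mat E'=\begin{bmatrix}1\\1\\x\end{bmatrix}.
\]
Here $\mat B'(x;1+x;1)=(0;0;1+x-x^2)$ and $\mat E'-\mat B'(1;1;0)=(0;0;x-1)$. The Hermite
form of $\mat B$ is indeed
$\left[\begin{smallmatrix}1&0\\x-1&x^2-x-1\end{smallmatrix}\right]$.\hfill$\diamond$
\end{example}

\begin{proposition}\label{prop:elim}
If $m,p\in\bigO(n)$, Algorithm~\ref{alg:elim} costs
$\starO\bigl(e\,\MM(n,m,m+|\vec t\,|/e)\bigr)$. The first $2j$ rows of $(\mat B',\mat E')$
have degrees adding up to at most $2me$. The last $j$ rows have degrees at most
$2t_1+2e,\dots,2t_j+2e$. The matrix $\mat E'$ has $p+k$ columns.
\end{proposition}
\begin{proof}
Steps 1, 5 and 6 cost $\starO(m^\omega e)$ by Theorem~\ref{thm:known}. Step~3 is Gaussian
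elimination over $\K$ and costs $\starO(m^\omega)$. Lemma~\ref{lem:div} covers Step~2 and
shows that $\mat T$ and $\mat G$ have degree at most $e$. Since $d_i\le2t_i+e$,
Lemma~\ref{lem:lift} covers Step~4 with $c=m+|\vec t\,|/e$.

The row degrees of $[\mat Y\ \ \mat Z]$ add up to at most $ke$. Those of
$[\mat L\ \ \mat H_2]$ add up to $\deg(\det(\mat C))\le ke$. Finally
$\rdeg(\mat Q)<\vec d$. Hence Lemma~\ref{lem:mul} covers the products in Step~7, with
the same $c$. These products raise each row degree by at most $e$. This gives the
bound $2(ke+je)=2me$ for the first $2j$ rows and the bounds $d_i+e$ for the others.
\end{proof}

\section{Fast computation of the Hermite form for given row degrees}\label{sec:algo}

We now iterate the elimination step. Each application may multiply the degrees by a
constant, so halving the dimension $\log n$ times could lose a power of $n$. We use
instead a constant number $\tau$ of stages, each of which divides the dimension by
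about $n^{1/\tau}$.

\subsection{Algorithm and computational cost}

\begin{algorithm}
\caption{$\mathrm{HermiteRowDegrees}(\mat A,\vec r,\tau)$}\label{alg:main}
\textbf{Input:} positive integers $r_1,\dots,r_n$ and $\tau$ with $n\ge2^\tau$; a
nonsingular $\mat A\in\K[x]^{n\times n}$ with $\rdeg(\mat A)\le\vec r$.

\textbf{Output:} the Hermite form of $\mat A$.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item $\mat B:=\mat A$; \ $\mat E:=$ the $n\times0$ matrix; \ $j:=n$.
\item For $s=1,\dots,\tau$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $j':=\lfloor n^{1-s/\tau}\rfloor$; \ $e:=\lceil D_{j'}/j\rceil$.
\item Bring all rows of $(\mat B,\mat E)$ but the last $j'$ to degree at most $e$, by
Lemma~\ref{lem:lin}.
\item Call $\mathrm{Eliminate}(\mat B,\mat E,j',e)$. Store $\mat H_u$ and
$\overline{\mat E}_u$. Set $(\mat B,\mat E):=(\mat B',\mat E')$ and $j:=j'$.
\end{enumerate}
\item Solve $(\mat B,\mat E)$, which has three rows.
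\item Go back through the stages, assembling solutions by Lemmas~\ref{lem:elim}
and~\ref{lem:lin}. Return the Hermite form of $\mat A$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:main}
For fixed $\tau$, Algorithm~\ref{alg:main} computes the Hermite form of $\mat A$ at cost
$\starO(n^{1/\tau}\Psi(\vec r))$.
\end{proposition}
\begin{proof}
Implied constants may depend on $\tau$. Put $D_n=0$. We show that the following holds
initially and after each stage.
\begin{quote}
The pair has between $j$ and $3j$ rows, and $\mat E$ has $\bigO(n)$ columns. If the last
$j$ rows are numbered $n-j+1,\dots,n$, then row $i$ has degree $\bigO(r_i+D_j/j)$. The
degrees of the other rows add up to $\bigO(D_j)$.
\end{quote}
This is clear for $j=n$. Consider a stage. Since $n^{1/\tau}\ge2$, we have
$2\le j/j'\le2n^{1/\tau}$. It follows that $D_{j'}\ge n-j'\ge j/2$, and so
$D_{j'}/j\le e\le2D_{j'}/j$.

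The rows above the last $j'$ have degrees adding up to
\[
\bigO\bigl(D_j+(D_{j'}-D_j)+j\cdot D_j/j\bigr)=\bigO(D_{j'}).
\]
After Step~2(b), the pair therefore has $m\in\bigO(j)$ rows. Since $m\ge j\ge2j'$, the
call in Step~2(c) is valid. By Proposition~\ref{prop:elim}, the first $2j'$ rows of the
new pair have degrees adding up to at most $2me\in\bigO(D_{j'})$. Its row numbered $i$
has degree $\bigO(r_i+D_j/j+e)\subseteq\bigO(r_i+D_{j'}/j')$. The number of columns of
$\mat E$ grows by $\bigO(j)$. So the statement is preserved, and correctness follows from
Lemmas~\ref{lem:lin} and~\ref{lem:elim}.

In the call we have $|\vec t\,|\in\bigO(D)$, and hence
$m+|\vec t\,|/e\in\bigO(jD/D_{j'})$. By Proposition~\ref{prop:elim} and \eqref{eq:M}, the
cost of the stage is $\starO$ of
\[
\frac{D_{j'}}j\,\MM\!\left(n,j,\frac{jD}{D_{j'}}\right)
\le\frac{D_{j'}}j\Bigl(\frac j{j'}\Bigr)^2\MM\!\left(n,j',\frac{j'D}{D_{j'}}\right)
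=\frac j{j'}\,\psi_{j'}\le2n^{1/\tau}\Psi(\vec r).
\]
In Step~3 the pair has three rows, degree $\bigO(D)$ and $\bigO(n)$ columns. Extended gcds
and polynomial divisions solve it in $\softO(nD)$ operations, and $nD\le\Psi(\vec r)$.
Step~4 only copies blocks.
\end{proof}

Theorem~\ref{thm:main}(ii) follows by taking $\tau=\lceil2/\varepsilon\rceil$. For the
bounded dimensions $n<2^\tau$, the algorithm of \cite{LNZ} uses $\softO(D)$ operations.

\subsection{Comparison with the average row degree bound}

\begin{proof}[Proof of Corollary~\ref{cor:criterion}]
Write $\mu=\mu(\vec r)$. The sequence $D_j$ is nonincreasing, and
$D_1+\dots+D_{n-1}=\mu nD$.

(i) Let $j=\lceil\mu n/2\rceil$. Since $0<\mu n\le n-1$, we have $1\le j\le n/2$. From
$\mu nD\le(j-1)D+nD_j$ we get $D_j\ge\mu D/2$. Then \eqref{eq:psibounds} gives
$\psi_j\ge(\mu/2)^\omega n^{\omega-1}D$, and Theorem~\ref{thm:main}(i) applies. If
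$\vec r$ is nonincreasing, then $\mu\ge(n-1)/(2n)$ by Chebyshev's sum inequality.

(ii) Put $\theta=\eta/2$ and $f(k)=\omega(1,1,k)-k$. The function $f$ is convex, is at
least $1$, and tends to $1$ by \eqref{eq:LR}. Since $f(1)=\omega-1>1$, it follows that
\begin{equation}\label{eq:strict}
f(k)<\omega-1\qquad\text{for all }k>1 .
\end{equation}
If $j\le n^{1-\theta}$, then $\psi_j\le n^{\omega-1-\theta(\omega-2)}D$ by
\eqref{eq:psibounds}. If $j>n^{1-\theta}$, then $jD_j\le\mu nD\le n^{1-2\theta}D$ gives
$D/D_j\ge n^\theta\ge j^\theta$. In that case, by \eqref{eq:M},
\[
\psi_j\le\frac D{j^{1+\theta}}\,\MM(n,j,j^{1+\theta})\le nD\,j^{f(1+\theta)-1}\le n^{f(1+\theta)}D .
\]
Both exponents of $n$ are less than $\omega-1$. We conclude by
Theorem~\ref{thm:main}(ii) with $\varepsilon$ small enough.
\end{proof}

\begin{example}
Let one entry of $\vec r$ be $d$ and all others be $1$, so that $D=d+n-1$. If $d$ comes
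first, then $\Psi(\vec r)\in\Theta(n^{\omega-1}D)$ by \eqref{eq:psibounds}.

If $d$ comes last, then $D_j=n-j$, and $\psi_j$ has the order of
$(n/j)\,\MM(n,j,jD/n)$. The logarithm of this expression is convex in $\log j$. The
expression equals $nD$ at $j=1$ and $\MM(n,n,D)\ge nD$ at $j=n$, and it is within a
constant factor of the latter at $j=\lfloor n/2\rfloor$. Hence
$\Psi(\vec r)\in\Theta(\MM(n,n,D))$. For $d=n^2$ we obtain the exponents $\omega+1$ and
$\omega(1,1,2)$ of the introduction. By \eqref{eq:strict} they differ if $\omega>2$.

For the determinant, the position of the large row $\mat a$ is irrelevant. Compute a
kernel basis $\mat v\in\K[x]^n$ of the other rows, and choose $i$ with $v_i\ne0$.
Compute the cofactor $\gamma$ of the $i$-th entry of $\mat a$ by
\cite[Theorem~1.1]{LNZ}. The vector of all cofactors of $\mat a$ is
$(\gamma/v_i)\mat v$, so $\det(\mat A)=(\gamma/v_i)\,\mat a\mat v$. This takes
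$\softO(n^{\omega+\varepsilon}+nD)$ operations, which is $\softO(n^3)$ for
$d=n^2$.\hfill$\diamond$
\end{example}

\section{Conclusion}

For computation trees over an infinite field, we have determined the complexity of
the Hermite form for every tuple of positive row degree bounds, up to logarithmic
factors and a factor $n^\varepsilon$. To this precision, the average row degree bound
of \cite{LNZ} is optimal for all nonincreasing tuples, and already for a single
nonconstant first row. If $\omega>2$, it loses a power of $n$ exactly when
$\mu(\vec r)$ is polynomially small in $n$.

Several questions remain. One is to replace the factor $n^{1/\tau}$ in
Proposition~\ref{prop:main} by a power of $\log n$. Another is to find a similar
formula for the determinant, or for degree bounds given entry by entry. The sum of a
constant matrix and a diagonal matrix of degree $d$ is a first case to consider. It
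has only $n^2+nd$ free coefficients, too few to hold the factors of a product of
dimension $n$ and degree $d$, so a tight lower bound is likely to need a different
method.

\end{document}
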